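# Sharp Local Rates for the Nonmonotone Adaptive Trust Region Method with the Schnabel–Eskow Radius

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonmonotone adaptive trust region method of Zhang and Zhang takes its radius from the 1990 modified Cholesky factorization of Schnabel and Eskow. We determine its worst-case local behavior with exact Hessians, exact subproblem solutions, and factorization tolerance $\tau\le 1/4$. At a nondegenerate minimizer with condition number $\kappa$, the published quadratic convergence theorem holds for $\kappa<1/\tau$ and fails for every $\kappa>1/\tau$. For such $\kappa$, the worst convergence factor is $1-\Theta(n^{-1/2})$ as the dimension $n$ grows through powers of two. For Morse–Bott minimizers, we find the exact worst factor, over all dimensions, for every prescribed list of positive Hessian eigenvalues. For $r$ equal eigenvalues it is $1-1/\Lambda_r$, where $\Lambda_r$ is the maximal projection constant of $r$-dimensional real Banach spaces. All lower bounds come from convex quadratics.

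**Keywords**—Adaptive trust region method, Modified Cholesky factorization, Convergence rate, Nonisolated minimizers, Projection constants.

## 1. INTRODUCTION

We study the problem
$$\min_{x\in R^n} f(x),$$
with $n\ge2$ and $f$ of class $C^2$. Our notation is as follows.

- $\|\cdot\|$ denotes the Euclidean vector norm or the spectral matrix norm.
- $g$ and $H$ are the gradient and Hessian of $f$. A subscript $k$ means evaluation at the iterate $x_k$.
- For a symmetric matrix $B=(b_{ij})$, we put $R_i=\sum_{j\ne i}|b_{ij}|$ and $|B|=(|b_{ij}|)$. The largest eigenvalue of $|B|$ is $\rho(|B|)\ge\|B\|$.
- $\hat B=B+E$ is the Schnabel–Eskow modification [3] of $B$, and $\sigma(B)=1/\|\hat B^{-1}\|$ is its smallest eigenvalue.
- The *convergence factor* of a run is $q=\limsup_k\|g_{k+1}\|/\|g_k\|$, with $q=0$ for a finite run.

Zhang, Zhang, and Liao [2] introduced the trust radius $c^p\|g_k\|\,\|\hat B_k^{-1}\|$, where $B_k$ is the model Hessian and $p$ counts the rejected trials at $x_k$. The aim is to make the Newton step feasible at the first trial. Zhang and Zhang [1] joined this radius to the nonmonotone test of Grippo et al. [4]. Their Theorem 3.2 asserts quadratic convergence, for $B_k=H_k$, whenever the iterates converge to a point where the Hessian is positive definite and locally Lipschitz. The proof uses $\hat B_k=B_k$ for large $k$. The factorization, however, also modifies some positive definite matrices.

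Several later results bear on this question. Schnabel and Eskow [5] observed that their correction can be far too large for nearly semidefinite matrices, and revised the algorithm. Fang and O'Leary [6] survey the known bounds, which give $\|E\|=O(n)$ for bounded entries. Rieussec and Bastin [7] showed that a radius capped at a fixed multiple of $\|g_k\|$ stays active if the multiple is too small for the solution at hand. The factor $\|\hat B_k^{-1}\|$ is meant to prevent exactly this. At nonisolated minimizers, Rebjock and Boumal [8,9] showed that the classical method with exact subproblem solutions can jump away from a solution, whereas truncated conjugate gradient steps converge superlinearly. Fan [10] proved fast convergence under an error bound for nonlinear equations. To our knowledge, no sharp rate has been given for the radius of [1,2] once the factorization intervenes.

We obtain such rates for $B_k=H_k$ and a locally Lipschitz Hessian. Let $\tau\le1/4$ be the tolerance of the factorization.

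First, the threshold for the validity of [1, Theorem 3.2] is the condition number $\kappa=1/\tau$. Below it, a strictly convex quadratic is minimized in one step. Just above it, the number of steps per digit of accuracy can grow like $\sqrt n$. For $\kappa\ge8/\tau$ and $n$ a large power of two, the worst factor is about $1-\sqrt8/(\kappa\sqrt n)$, which is worse than that of steepest descent.

Second, at Morse–Bott minimizers with positive Hessian eigenvalues $h_1\ge\dots\ge h_r$, the supremum of $q$ over all dimensions is exactly $1-h_r/\Pi(h)$. Here $\Pi(h)$ is a weighted projection constant, and it does not depend on $\tau$. Quadratic convergence extends to $r=1$ and to no spectrum with $r\ge2$. For equal eigenvalues and $r=2,3,7,23$, the supremum is $1/4$, $(3-\sqrt5)/2$, $3/5$, $11/14$, respectively.

Section 2 states the method and the factorization. Section 3 contains the proofs and also treats the revised factorization [5]. Section 4 evaluates two examples, and Section 5 discusses remedies.

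## 2. ALGORITHM MODEL

Fix $c,\eta\in(0,1)$ and an integer $N\ge0$. With exact Hessians and zero stopping tolerance, the method of [1] reads as follows.

**ALGORITHM MODEL.**

**Step 0.** Take $x_0$ and put $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise put $p=0$.

**Step 2.** Find a global solution $d_k$ of
$$\min\ \Phi_k(d)=g_k^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad\|d\|\le c^p\|g_k\|/\sigma(H_k).\tag{1}$$

**Step 3.** If $\max_{0\le j\le\min\{N,k\}}f_{k-j}-f(x_k+d_k)\ge-\eta\,\Phi_k(d_k)$, put $x_{k+1}=x_k+d_k$, increase $k$ by one, and return to Step 1. Otherwise increase $p$ by one and return to Step 2.

We next recall the factorization [3] (see also [5,6]). Let $\gamma=\max_i|b_{ii}|$ and $0<\tau\le1/4$. The working matrix $A$ is initially $B$. To *eliminate* $j$ means to replace $A$ by its Schur complement $(a_{il}-a_{ij}a_{lj}/a_{jj})_{i,l\ne j}$. Sums and tests run over the remaining indices.

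**FACTORIZATION.**

**Phase 1.** Choose $j$ with $a_{jj}$ largest. If
$$a_{ii}-a_{ij}^2/a_{jj}\ge\tau\gamma\quad\text{for all }i\ne j,\tag{2}$$
put $E_{jj}=0$, eliminate $j$, and repeat, stopping when no index remains. If (2) fails, enter Phase 2.

**Phase 2.** Put $\delta=0$ and $u_i=\sum_{l\ne i}|a_{il}|-a_{ii}$. While more than two indices remain, choose $j$ with $u_j$ smallest, put $\nu=\sum_{i\ne j}|a_{ij}|$, set in order
$$\delta:=\max\{\delta,\ \nu-a_{jj},\ \tau\gamma-a_{jj}\},\qquad E_{jj}:=\delta,\qquad a_{jj}:=a_{jj}+\delta,$$
$$u_i:=u_i-|a_{ij}|(1-\nu/a_{jj})\quad(i\ne j),$$
and eliminate $j$. If the final $2\times2$ matrix has eigenvalues $\omega_1\le\omega_2$, both of its indices receive the correction
$$\max\Big\{\delta,\ \tau\gamma-\omega_1,\ \frac{\tau}{1-\tau}(\omega_2-\omega_1)-\omega_1\Big\}.$$

We say that $B$ *fails the first test* if Phase 1 eliminates no index.

**REMARK.**

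(i) Arithmetic is exact, and ties are broken by any fixed rule. The recommended $\tau$ is the cube root of the machine precision.

(ii) All our results hold for every $c$, $\eta$, and $N$. The choice $N=0$ gives the method of [2].

(iii) We use standard facts about (1) with radius $\Delta$; see [11]. A feasible $d$ is a solution if and only if, for some $\lambda\ge0$,
$$(H_k+\lambda I)d=-g_k,\qquad H_k+\lambda I\succeq0,\qquad\lambda(\Delta-\|d\|)=0.\tag{3}$$
It is the only solution if $H_k+\lambda I\succ0$. Every solution satisfies $-\Phi_k(d)\ge\frac12\|g_k\|\min\{\Delta,\|g_k\|/\|H_k\|\}$.

## 3. ANALYSIS OF CONVERGENCE

We work under the following hypothesis.

**ASSUMPTION 3.1.**

(i) $x^*$ is a local minimizer, $H$ is Lipschitz near $x^*$, and $H^*=H(x^*)\ne0$.

(ii) Near $x^*$, the local minimizers form a $C^1$ submanifold $S$ whose tangent space at $x^*$ is $\ker H^*$.

Part (ii) is the Morse–Bott condition, which is equivalent to a local Polyak–Łojasiewicz inequality [8]. It holds with $S=\{x^*\}$ when $H^*\succ0$. Write $L=h_1\ge\dots\ge h_r=\mu$ for the positive eigenvalues of $H^*$, and put
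$$\sigma^*=\lim_{\epsilon\downarrow0}\ \sup_{\|B-H^*\|\le\epsilon}\sigma(B).$$

Call a symmetric matrix $B\ne0$ *nearly semidefinite* if $B\succeq-\frac{\|B\|}{20n}I$. All symmetric matrices near $H^*$ have this property. The trace of such a matrix is at least $\frac{19}{20}\|B\|$, so $\gamma$ is positive and equals the largest diagonal entry.

The first lemma locates the correction $E$. The invariant (4) in its proof is due to Schnabel and Eskow [3].

**LEMMA 3.1.** *Let $B$ be nearly semidefinite.*

*(i) If $B$ does not fail the first test, then $\sigma(B)\le\|B\|$.*

*(ii) If $B$ fails the first test and $n\ge3$, then $E\succeq\min_i(R_i-b_{ii})\,I$.*

*(iii) If $B$ fails the first test, then for every $i$,*
$$\sigma(B)\le b_{ii}+E_{ii}\le\max\{R_i,\ b_{ii}+\tfrac25\|B\|\}.$$

*(iv) There is $\sigma_0>0$ such that $\sigma(B)\ge\sigma_0$ for all $B$ near $H^*$.*

**PROOF.** The number $\sigma(B)$ is at most every diagonal entry of $\hat B$. This gives (i) and the first inequality of (iii). For (ii), the first pivot $j$ of Phase 2 receives a correction of at least $R_j-b_{jj}$, and later corrections are no smaller.

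To finish (iii), we first check that throughout Phase 2
$$u_i\ge\sum_{l\ne i}|a_{il}|-a_{ii}.\tag{4}$$
By the triangle inequality, eliminating $j$ changes the right side by at most $-|a_{ij}|+|a_{ij}|\nu/a_{jj}$, which is the change made to $u_i$. The corrected pivot is at least $\nu$, so $u_i$ never increases. Hence every pivot $j$ chosen while $i$ remains satisfies, before its correction,
$$\nu-a_{jj}\le u_j\le u_i\le R_i-b_{ii}.\tag{5}$$

Next we bound the spectrum of a working matrix $A$. Each elimination subtracts a semidefinite matrix, so $A\preceq\|B\|I$. Extend a unit vector $w$ on the remaining indices to $z\in R^n$ by the back substitutions $z_j=-\sum_{i\neq j}(a_{ij}/a_{jj})z_i$, using the entries at the time $j$ was eliminated. The absolute values of the coefficients sum to at most one, so every $|z_j|\le1$. If $E'\succeq0$ holds the corrections made so far, then
$$w^TAw=z^T(B+E')z\ge-\|B\|/20.$$
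Since $\tau\le1/4$, the candidate corrections that involve $\tau$ are therefore at most $(\frac13\cdot\frac{21}{20}+\frac1{20})\|B\|=\frac25\|B\|$. Together with (5), this proves (iii).

Finally, all corrected pivots, and both eigenvalues of the corrected final block, are at least $\tau\gamma$. Thus $\hat B\succ0$ and $\det\hat B\ge(\tau\gamma)^n$. The only variable divisors in the factorization are pivots, so $\hat B$ stays bounded for $B$ near $H^*$. Now (iv) follows from $\sigma(B)\ge\det\hat B/\|\hat B\|^{n-1}$. ∎

**LEMMA 3.2.** *Under Assumption 3.1, the following bounds hold.*

*(i) $\sigma^*\le\rho(|H^*|)$.*

*(ii) If $r=1$, then $\sigma^*<\mu$.*

*(iii) If $r=n$, then $\sigma^*\le L\big(1+\sqrt{(1+4\tau)n/8}\big)$.*

**PROOF.** (i) By continuity of $\rho$, it suffices to prove $\sigma(B)\le\rho:=\rho(|B|)$ for nearly semidefinite $B$. By Lemma 3.1(i), we may suppose that $B$ fails the first test. If $n=2$, then
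$$\sigma(B)=\max\Big\{\omega_1,\ \tau\gamma,\ \frac{\tau}{1-\tau}(\omega_2-\omega_1)\Big\}\le\|B\|.$$

Let $n\ge3$. If $R_i\le b_{ii}$ for some $i$, the first pivot $j$ of Phase 2 also has this property. Then $\sigma(B)\le b_{jj}+E_{jj}=\max\{b_{jj},\tau\gamma\}\le\|B\|$.

Otherwise $R_i>b_{ii}$ for all $i$. The mean row sum of $|B|$ is a Rayleigh quotient, so some $i$ has $R_i+|b_{ii}|\le\rho$. For this index $R_i\le\rho$ and $b_{ii}<\rho/2$. Lemma 3.1(iii) gives $\sigma(B)\le\rho$.

(ii) Write $H^*=\mu vv^T$ with $\|v\|=1$. Its $2\times2$ minors vanish, so every nearby matrix fails the first test. Choose $i$ with $|v_i|$ smallest. Then $H^*_{ii}\le\mu/2$. The sum $R_i=\mu|v_i|\sum_{l\ne i}|v_l|$ is zero if $v_i=0$, and is at most $\mu(1-v_i^2)$ in any case. Hence $R_i<\mu$, and Lemma 3.1(iii) yields $\sigma^*\le\max\{R_i,\frac9{10}\mu\}<\mu$.

(iii) Let $B\succ0$. The factorization commutes with positive scaling, so take $\|B\|=1$. Again we may suppose that $B$ fails the first test. The pair of indices violating (2) gives a $2\times2$ principal submatrix $M$ with eigenvalues $0<m_1\le m_2\le1$ and $m_1<\tau$.

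Let $F$ be the rest of these two rows. From $B^2\preceq B$ we get $FF^T\preceq M-M^2$. Thus
$$\operatorname{tr}FF^T\le m_1(1-m_1)+m_2(1-m_2)\le\tau+\tfrac14.$$
One row of $F$ has squared norm at most $(1+4\tau)/8$. For its index $i$, the Cauchy–Schwarz inequality gives $R_i\le1+\sqrt{(1+4\tau)n/8}$. This bound exceeds $7/5$, so Lemma 3.1(iii) shows that it also bounds $\sigma(B)$. Undo the scaling and let $B\to H^*$. ∎

The next two lemmas turn bounds on $\sigma$ into rates. The separation of small and large eigenvalues in the first proof is a standard device; compare [9].

**LEMMA 3.3.** *Suppose that Assumption 3.1 holds and $x_k\to x^*$. Then*
$$q\le\max\{0,\ 1-\mu/\sigma^*\}.$$
*If $\sigma^*<\mu$, or if $\hat H_k=H_k$ for all large $k$, then $\|g_{k+1}\|=O(\|g_k\|^2)$.*

**PROOF.** Let $k$ be large, and write $G=\|g_k\|$ and $\sigma=\sigma(H_k)$. By Lemmas 3.1(iv) and 3.2(i), $\sigma$ is bounded above and away from zero. The trial step $d$ for $p=0$ therefore has length $O(G)$, and its predicted reduction is at least a fixed positive multiple of $G^2$. The model error is $O(G^3)$, so $d$ is accepted.

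Let $\lambda$ be its multiplier and put $t=\lambda/\sigma$. By (3), $g_{k+1}=-\lambda d+O(G^2)$, and so
$$\|g_{k+1}\|\le tG+O(G^2).\tag{6}$$
If $\hat H_k=H_k$, the Newton step is feasible and $t=0$.

In general, let $y$ be a point of $S$ nearest to $x_k$. The vector $x_k-y$ is normal to $S$ at $y$, and the normal spaces converge to $(\ker H^*)^\perp$. Since $g_k=H^*(x_k-y)+o(\|x_k-y\|)$, we obtain
$$\tfrac12\mu\|x_k-y\|\le G\le2L\|x_k-y\|.\tag{7}$$
The gradient vanishes on $S$, so $H(y)$ annihilates the tangent space at $y$, which has dimension $n-r$. Consequently, $n-r$ eigenvalues of $H_k$ are $O(G)$, and the smallest of the other $r$ is a number $\mu_k\to\mu$.

Let $Q$ be the spectral projector of $H_k$ for the $n-r$ small eigenvalues. Because $g_k=H_k(x_k-y)+O(G^2)$, there is a constant $C>0$ with
$$\|QH_k\|\le CG,\qquad\|Qg_k\|\le CG^2.$$

If $\lambda\le2CG$, then $t=O(G)$. If $\lambda>2CG$, then (3) gives
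$$\frac G\sigma=\|d\|\le\|(I-Q)d\|+\|Qd\|\le\frac{G}{\mu_k+\lambda}+\frac{2CG^2}{\lambda}.$$
Multiplying by $\lambda/G$, we find
$$t\le\frac{t}{t+\mu_k/\sigma}+2CG.\tag{8}$$
Thus $t$ is bounded, and each positive limit point $\bar t$ satisfies $\bar t+\mu/\sigma^*\le1$. With (6), this proves the bound on $q$.

If $\sigma^*<\mu$, then (8) gives $t(1-\sigma/\mu_k)\le2CG$. Hence $t=O(G)$, and (6) gives the quadratic estimate. ∎

By (7), the estimate $\|g_{k+1}\|=O(\|g_k\|^2)$ is equivalent to quadratic convergence of $\operatorname{dist}(x_k,S)$. This is what quadratic convergence means below.

**LEMMA 3.4.** *Let $f(x)=\frac12x^THx$ with $0\ne H\succeq0$. Let $\mu$ and $L$ be the smallest and largest positive eigenvalues of $H$, and let $\sigma=\sigma(H)$.*

*(i) If $\sigma>\mu$ and $Hx_0=\mu x_0\ne0$, then $x_k=(1-\mu/\sigma)^kx_0$.*

*(ii) If $\sigma>L$, then for almost every $x_0$ the run converges and $q=1-\mu/\sigma$.*

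**PROOF.** The model is exact, so every first trial is accepted. In case (i), $d=-g_k/\sigma$ satisfies (3) with $\lambda=\sigma-\mu>0$, and induction gives the formula.

In case (ii), the multiplier $\lambda_k$ is positive, since $\lambda_k=0$ would give $\|g_k\|=\|Hd_k\|\le L\|g_k\|/\sigma$. Hence
$$\|(H+\lambda_kI)^{-1}g_k\|=\|g_k\|/\sigma,\qquad g_{k+1}=\lambda_k(H+\lambda_kI)^{-1}g_k.\tag{9}$$
As $g_k$ lies in the range of $H$, we have $\lambda_k\le\sigma-\mu$. Also $\|g_{k+1}\|/\|g_k\|=\lambda_k/\sigma$, so the steps are summable.

For almost every $x_0$, the gradient $g_0$ has a nonzero component in the eigenspace of $\mu$. Relative to that component, each step multiplies the component for an eigenvalue $h>\mu$ by
$$\frac{\mu+\lambda_k}{h+\lambda_k}\le\frac{\sigma}{\sigma+h-\mu}<1.$$
The first equation in (9) now forces $\lambda_k\to\sigma-\mu$. ∎

We begin with the setting of [1, Theorem 3.2]. Let $T(n,\kappa)$ be the supremum of $1/(1-q)$ over all functions on $R^n$ and all runs whose limit satisfies Assumption 3.1 with $H^*\succ0$ and $L/\mu=\kappa$.

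**THEOREM 3.1.**

*(i) If $\kappa<1/\tau$, every such run converges quadratically.*

*(ii) For all $n$ and $\kappa$, $\ T(n,\kappa)\le\kappa\big(1+\sqrt{(1+4\tau)n/8}\big)$.*

*(iii) If $\kappa>1/\tau$, there is $\beta=\beta(\kappa,\tau)>0$ such that $T(n,\kappa)\ge\beta\sqrt n-\kappa$ whenever $n\ge4$ is a power of two.*

*(iv) If $\kappa\ge8/\tau$ and $n\ge4$ is a power of two, then $T(n,\kappa)\ge(\kappa-1)(n-2)/\sqrt{8n}$.*

*The lower bounds hold on strictly convex quadratics and, for large $n$, from almost every starting point.*

**PROOF.** If $\kappa<1/\tau$, every $B$ near $H^*$ has $\lambda_{\min}(B)>\tau\|B\|\ge\tau\gamma$. The diagonal entries of its Schur complements are at least $\lambda_{\min}(B)$. Hence (2) always holds and $\hat B=B$. Lemma 3.3 proves (i). Together with Lemma 3.2(iii), it also proves (ii).

For the examples, put $m=n/2$, and let $W$ be the Sylvester–Hadamard matrix of order $m$ divided by $\sqrt m$. Then $W=W^T$, $W^2=I$, all entries are $\pm m^{-1/2}$, and $W_{11}>0$.

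To prove (iii), choose $\theta\in(1/\kappa,\tau)$ and set
$$a=\frac{\kappa+1}{1+\theta},\qquad b=\frac{\sqrt{(\theta\kappa-1)(\kappa-\theta)}}{1+\theta}>0,\qquad H=\begin{pmatrix}aI&bW\\ bW&\theta aI\end{pmatrix}.$$
Conjugation by $\operatorname{diag}(I,W)$ replaces $W$ by $I$. Since $a+\theta a=\kappa+1$ and $\theta a^2-b^2=\kappa$, the eigenvalues of $H$ are $1$ and $\kappa$. Here $\gamma=a$ and $\theta a<\tau\gamma$, so $H$ fails the first test. Every $R_i$ equals $b\sqrt m$. Lemma 3.1(ii) gives
$$\sigma(H)\ge1+b\sqrt m-a\ge b\sqrt{n/2}-\kappa.$$
Lemma 3.4(i), or the trivial bound $T\ge1$ when $\sigma(H)\le1$, proves (iii).

To prove (iv), define the orthogonal projector $P$ and the matrix $H$ by
$$P=\frac{I+W}{2}\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad H=I+(\kappa-1)P.\tag{10}$$
The eigenvalues of $H$ are again $1$ and $\kappa$. Each index $j$ has a twin $j'$ with $P_{jj}=P_{jj'}=P_{j'j'}$. Since $P_{11}>1/4$, we have $\gamma>\kappa/4$. For the first pivot and its twin, the left side of (2) is
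$$\gamma-(\gamma-1)^2/\gamma<2\le\tau\kappa/4<\tau\gamma.$$
Thus $H$ fails the first test. Outside its twin block, each row of $P$ has $n-2$ entries of modulus $1/\sqrt{8n}$. Therefore
$$R_i-H_{ii}=(\kappa-1)\frac{n-2}{\sqrt{8n}}-1\quad\text{for all }i.\tag{11}$$
Lemmas 3.1(ii) and 3.4(i) prove (iv). In both families $\sigma(H)>\kappa$ for large $n$, and then Lemma 3.4(ii) applies. ∎

As $n\to\infty$, the ratio of the bounds (ii) and (iv) tends to $\sqrt{1+4\tau}\,\kappa/(\kappa-1)\le1+3\tau$. For the recommended $\tau$ in double precision, the leading constant is thus determined to within $0.002\%$.

We now allow nonisolated minimizers. For $h=(h_1,\dots,h_r)$ with $h_1\ge\dots\ge h_r>0$, define
$$\Pi(h)=\sup\{\rho(|K|):\ K\succeq0\text{ is of any order and has positive eigenvalues }h_1,\dots,h_r\}.$$
Let $q(h)$ be the supremum of $q$ over all dimensions, all functions, and all runs whose limit satisfies Assumption 3.1 with positive Hessian eigenvalues $h$.

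**THEOREM 3.2.** *For every $h$ and every $\tau\in(0,1/4]$,*
$$q(h)=1-\frac{h_r}{\Pi(h)}.$$
*The supremum is unchanged if only convex quadratics are allowed.*

**PROOF.** Since $\Pi(h)\ge h_1$, Lemmas 3.2(i) and 3.3 give $q(h)\le1-h_r/\Pi(h)$. Also $\Pi(h)\le\|h\|<\infty$, because $\rho(|K|)$ is at most the Frobenius norm of $K$. By Lemma 3.4(i), it remains to find, for each $\epsilon>0$, a matrix $H\succeq0$ with positive eigenvalues $h$ and $\sigma(H)\ge\Pi(h)-2\epsilon$.

Choose $K$ as in the definition of $\Pi(h)$, with $\rho(|K|)>\Pi(h)-\epsilon$. After appending a zero row and column, $K$ is singular and nonzero. Let $m$ be its order. Each entry of $Z^TKZ$ is a real analytic function of $Z$ on the connected group $SO(m)$. None vanishes identically, since $K$ is not a multiple of $I$. After a small rotation, we may therefore suppose that $K$ has no zero entry.

The matrix $|K|$ now has a positive Perron vector. Approximating it by a rational vector and scaling, we obtain integers $t_1,\dots,t_m\ge2$ with
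$$\sum_j|K_{ij}|t_j\ge(\Pi(h)-\epsilon)t_i,\qquad2K_{ii}/t_i^2\le\epsilon\qquad\text{for all }i.\tag{12}$$

We replicate coordinates, as is done for projection constants in [14,15]. Take $n=\sum_it_i^2$ indices, divided into groups of sizes $t_i^2$. For $a$ in group $i$ and $b$ in group $j$, put
$$H_{ab}=\frac{K_{ij}}{t_it_j}.$$
Then $H=UKU^T$, where the columns of $U$ are the normalized indicator vectors of the groups. They are orthonormal, so $H$ is semidefinite with positive eigenvalues $h$.

Whichever pivot is chosen first, another member of its group makes the left side of (2) zero. So $H$ fails the first test. For $a$ in group $i$, (12) gives
$$R_a-H_{aa}=\frac1{t_i}\sum_j|K_{ij}|t_j-\frac{2K_{ii}}{t_i^2}\ge\Pi(h)-2\epsilon.$$
Lemma 3.1(ii) completes the proof. ∎

To evaluate $\Pi$, we recall the maximal projection constant $\Lambda_r$. It is the supremum, over $r$-dimensional subspaces $Y$ of real Banach spaces $X$, of the infimum of the norms of projections of $X$ onto $Y$. The formula of Chalmers and Lewicki [12] (see [15, Theorem 1.1]) states that
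$$\Lambda_r=\sup\sum_{i,j}t_it_j|P_{ij}|,\tag{13}$$
where $P$ runs over real orthogonal projectors of rank $r$ and any order, and $t$ over nonnegative unit vectors. It is known that $\Lambda_2=4/3$ [13], and that $\Lambda_3=(1+\sqrt5)/2$, $\Lambda_7=5/2$, and $\Lambda_{23}=14/3$ [15, Theorem 2.4].

**COROLLARY 3.1.**

*(i) If $h_1=\dots=h_r$, then $q(h)=1-1/\Lambda_r$.*

*(ii) For every $h$, $\ \|h\|/\sqrt2\le\Pi(h)\le\|h\|$.*

*(iii) If $r=1$, every run whose limit satisfies Assumption 3.1 converges quadratically. If $r\ge2$, then $q(h)>0$ for every $h$.*

**PROOF.** The maximum over $t$ in (13) is $\rho(|P|)$. This proves (i).

The upper bound in (ii) was shown above. For the lower bound, index $K$ by $\xi,\zeta\in\{-1,1\}^r$ and put $K_{\xi\zeta}=2^{-r}\sum_lh_l\xi_l\zeta_l$. The vectors $2^{-r/2}(\xi_l)_\xi$ are orthonormal, so $K\succeq0$ has positive eigenvalues $h$. Every row sum of $|K|$ equals $2^{-r}\sum_\zeta|\sum_lh_l\zeta_l|$. By the sharp Khinchin inequality [16], this average is at least $\|h\|/\sqrt2$.

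The first claim of (iii) follows from Lemmas 3.2(ii) and 3.3. For the second, we need $\Pi(h)>h_r$. This is clear if $h_1>h_r$. If all $h_i$ are equal, taking direct sums gives $\Pi(h)\ge\Lambda_2h_r>h_r$. ∎

By (ii), the worst value of $1/(1-q)$ is, within a factor $\sqrt2$, the Frobenius norm of $H^*$ divided by $\mu$.

Finally, we consider the revised factorization [5], which has a smaller tolerance $\bar\tau\in(0,1)$. On a positive definite matrix, it remains in Phase 1 until the largest remaining diagonal entry is below $\bar\tau\gamma$. It then runs Phase 2 with $\bar\tau\gamma$ in place of $\tau\gamma$, or raises a single remaining entry to $\bar\tau\gamma$.

**THEOREM 3.3.** *Let the radius be computed from the revised factorization. Suppose that $x_k\to x^*$ and that Assumption 3.1 holds with $H^*\succ0$ and $L/\mu=\kappa$. If $\kappa<1/\bar\tau$, convergence is quadratic. For each $\kappa>1/\bar\tau$, we have $q\le1-1/\kappa$, and equality occurs on a quadratic of sufficiently high dimension.*

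**PROOF.** For $B\succ0$ the first pivot is not corrected, so $\lambda_{\min}(B)\le\sigma(B)\le\|B\|$. The proofs of Lemmas 3.3 and 3.4 therefore apply, and $q\le1-1/\kappa$. If $\kappa<1/\bar\tau$, then $\hat B=B$ near $H^*$, as in Theorem 3.1(i).

If $\kappa>1/\bar\tau$, choose $1<\kappa'<\bar\tau\kappa$. Let $H'$ be the matrix (10) with condition number $\kappa'$, and put $H=\operatorname{diag}(\kappa,H')$. Phase 1 eliminates the first index, and Phase 2 then acts on all of $H'$. By (11) and the argument of Lemma 3.1(ii), the corrected block has smallest eigenvalue above $\kappa$ once its order is large. Then $\sigma(H)=\kappa$, and Lemma 3.4(i) gives equality. ∎

**REMARK.**

(i) The singular examples can be given bounded level sets, as [1] requires. Adding $\max\{0,\|x\|^2-1\}^3$ to $f$ does not change the runs of Lemma 3.4(i) that start in the unit ball.

(ii) On a quadratic, the BFGS update started from $B_0=H$ keeps $B_k=H$. The lower bounds thus also hold for the BFGS version with this initial matrix.

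## 4. NUMERICAL EXAMPLES

The values in this section concern the factorization of Section 2. They are computed from closed formulas, not from floating point runs.

**EXAMPLE 4.1.** Divide $n=3m$ variables into three equal groups with sums $s_1,s_2,s_3$, and let
$$f(x)=\frac{(s_1-s_2)^2+(s_2-s_3)^2+(s_3-s_1)^2}{6m},\qquad m\ge5.$$
The Hessian is a projector of rank two. Its entries are $2/(3m)$ within a group and $-1/(3m)$ between groups, so it fails the first test. The two bounds on $E$ in Lemma 3.1 coincide, and $E=\frac43(1-\frac1m)I$. By (9), from every nonstationary start each step multiplies the gradient by exactly $(m-4)/(4m-4)$. This is $1/16$ for 15 variables, and it tends to the extremal value $1/4$.

**EXAMPLE 4.2.** Take the quadratic with Hessian (10) and $\tau=2^{-52/3}$, so that $1/\tau\approx1.65\times10^5$. For $\kappa\ge8/\tau$ and $n\ge8$, the bounds in Lemma 3.1 again coincide, and $\sigma(H)=(\kappa-1)(n-2)/\sqrt{8n}$. Table 1 gives the number of iterations needed to divide the gradient norm by ten, starting from an eigenvector for the eigenvalue $1$.

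Table 1. Iterations for one digit of accuracy.

| $n$ | Adaptive method, $\kappa=10^5$ | Adaptive method, $\kappa=2\times10^6$ | Steepest descent with step $1/\kappa$, $\kappa=2\times10^6$ |
|---|---|---|---|
| 8 | 1 | $3.5\times10^6$ | $4.6\times10^6$ |
| 32 | 1 | $8.6\times10^6$ | $4.6\times10^6$ |
| 128 | 1 | $1.8\times10^7$ | $4.6\times10^6$ |
| 512 | 1 | $3.7\times10^7$ | $4.6\times10^6$ |

## 5. CONCLUDING REMARKS

In all our examples the model is exact and no trial is rejected. The slow convergence comes from the first radius, which the method never enlarges. No choice of $c$, $\eta$, or $N$ can remove it.

Two remedies follow from the analysis. If one puts $\hat B=B$ for every positive definite $B$, the proof of [1, Theorem 3.2] is valid. The lower bound of Theorem 3.2 survives this change, because its examples are singular. Alternatively, one can replace $\sigma(B)$ by $\min\{\sigma(B),\theta\|B\|\}$ for a small fixed $\theta>0$. The proof of Lemma 3.3 then gives quadratic convergence under Assumption 3.1 whenever $L/\mu<1/\theta$, whether or not the minimizer is isolated.

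We have not treated the boundary case $\kappa=1/\tau$. The best constant in Theorem 3.1 for $1/\tau<\kappa<8/\tau$, and the exact analogue of Theorem 3.2 in a fixed dimension, are also left open.
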